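# Physics-Informed Policy Iteration without Boundary Data: A Hidden Smooth-Fit Condition and Frozen Saturation Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which solution of a policy-evaluation equation is selected by residual training on a bounded domain with no boundary condition, when the policy switches or saturates. Under a geometric condition on the switching or saturation surface, training uses the missing boundary data to cancel the singularity of the value on that surface. Every limit of the surrogates therefore satisfies the smooth-fit condition of optimal control there, whether or not the policy is optimal. This holds in every dimension for Sobolev kernels, polynomial least squares, a tanh tangent kernel, and regularized deep tanh networks. It gives an explicit lower bound on the limiting gradient error that is independent of the training buffer. In dimension two or more, finitely many exact value anchors do not remove the error, and the surrogates can diverge while the residual tends to zero. For the scalar regulator with bounded control, fully trained policy iteration has a continuum of suboptimal fixed points, each of which attracts nearby policies with the same saturation points quadratically. A vanishing penalty on the surrogate's values restores interior accuracy, and we find the critical order of its weight.

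**Keywords:** stochastic optimal control; policy iteration; physics-informed neural networks; implicit bias; smooth fit; Runge approximation

## 1 Introduction

Howard's policy iteration solves a Hamilton–Jacobi–Bellman (HJB) equation by alternating a linear elliptic evaluation with a pointwise greedy update. Kim, Kim, Kim and Cho (2025) carry out each evaluation by training a tanh network on the residual over a bounded box, with no boundary condition. The evaluation equation then has many solutions. Their analysis shows that the choice matters little in the interior, provided the surrogate obeys an a priori amplitude bound. Two solutions of amplitude $M$ differ by $O(Me^{-\kappa\varrho})$ at distance $\varrho$ from the boundary.

We ask which solution the training chooses. A natural guess is a solution of small norm, for which the amplitude bound would be harmless. This guess can fail once the control bound is active.

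A switching or clipped policy makes the coefficients nonsmooth across a surface $\Sigma$. Solutions then have a jump in their second or third derivative, and this jump is the leading source of residual for a smooth surrogate. Its size depends on the gradient of the solution on $\Sigma$, so it can be cancelled by adding a homogeneous solution. That solution may be exponentially large at the boundary, but its cost is fixed, while the cost of resolving the jump grows without bound. Prolonged training therefore cancels the jump.

Absence of the jump is the classical smooth-fit condition. It says that the greedy update switches, or reaches the control bound, on $\Sigma$ again. Training thus removes the signal that should have moved $\Sigma$.

**Contributions**

- We prove that boundary-free training imposes smooth fit on the interfaces of the current policy, and derive a lower bound on the gradient error (Theorem 5.6).
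- We give a planar problem on which the surrogates are unbounded (Example 5.7).
- We determine how strong an amplitude penalty must be to remove the effect (Proposition 5.8).
- For the scalar regulator, we identify the fully trained iteration and prove its convergence to wrong limits, for every buffer width (Theorem 6.2).

The results concern the continuous $L^2$ residual and the limit of long training.

## 2 Related Work

**Policy iteration on truncated domains.** Puterman and Brumelle (1979) and Kerimkulov, Šiška and Szpruch (2020) study convergence and stability of Howard's algorithm. Boundary-free neural evaluation is used by Kim et al. (2025) and Cho and Kim (2026). The localization estimates of Kim et al. (2025), Kim, Jang and Kim (2026) and Nakano (2026) control truncation through an amplitude bound or a norm constraint. Nakano's convergence theorems also require the exact solution to lie in the smooth trial space. We treat the case in which it does not, and show that training can defeat such bounds.

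**Selection without boundary conditions.** That a discretization can supply its own boundary condition is known from Levin's (1982) collocation method and from the outflow analyses of Griffiths (1997) and Renardy (1997). Agress, Guidotti and Yan (2019) deliberately select a smooth solution of an underdetermined problem. Closest to our question, Ebrahimi Kahou, Yu, Perla and Pleiss (2024) argue that minimum-norm bias enforces omitted transversality conditions in deterministic economic models. They ask whether this extends to stochastic state-space formulations. In these works the selection is beneficial. Here it imposes a wrong condition on an interior surface.

**Failure of residual minimization.** Luo and Zhou (2023) show that, for divergence-form equations with discontinuous coefficients, residual minimization solves a modified equation. Esteve-Yagüe, Tsai and Osher (2026) examine more generally when least-squares training solves a differential equation. In our setting the equation is unchanged, and the true value has zero residual. The failure lies in the choice among exact solutions.

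Smooth fit and its higher-order version are classical (Beneš, Shepp and Witsenhausen, 1980; Dumas, 1991). Our tools are the duality proof of Runge approximation (Lax, 1956; Malgrange, 1956) and direct and inverse approximation inequalities (DeVore and Lorentz, 1993).

## 3 Policy evaluation across interfaces

Consider $dX_t=b(X_t,a_t)\,dt+\sigma\,dW_t$ in $\mathbb R^d$, with $\sigma$ constant and invertible, running reward $L$, and discount $\lambda>0$. For a Markov policy $\alpha$, put $b_\alpha=b(\cdot,\alpha)$, $L_\alpha=L(\cdot,\alpha)$ and

$$
\Delta_\sigma v=\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2v),\qquad
\mathcal Av=\lambda v-\Delta_\sigma v-b_\alpha\cdot\nabla v,\qquad
\mathcal T[v]=\mathcal Av-L_\alpha .
$$

A *solution* is an $H^2_{\rm loc}$ function with $\mathcal T[v]=0$. Solutions are $C^1$ by elliptic regularity. We write $v^\alpha$ for the whole-space evaluation of $\alpha$, and use only that it is a solution on $\mathbb R^d$.

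**Notation.** The training domain $\Omega$ is bounded and Lipschitz, and $B$ is a fixed open ball containing $\overline\Omega$. Constants $C$ may change from line to line but never depend on the resolution $N$ introduced below. Standard elliptic estimates and maximum principles are taken from Gilbarg and Trudinger (2001), cited as [GT].

**Assumption 3.1 (Interfaces).** For some $m\in\{0,1\}$ and finitely many indices $i$,

$$
b_\alpha=b_0+\sum_i(\rho_i)_+^m\,\beta_i,\qquad
L_\alpha=L_0+\sum_i(\rho_i)_+^m\,c_i ,
$$

where $b_0,L_0,\rho_i,\beta_i,c_i$ are smooth on $\mathbb R^d$ and $(\rho)_+^0=\mathbf 1_{\{\rho>0\}}$. On $\Sigma_i=\{\rho_i=0\}$ we have $\nabla\rho_i\ne0$. Distinct $\Sigma_i$ meet in sets of zero surface measure.

Put $\Sigma=\bigcup_i\Sigma_i$ and $\theta=m+\frac12$. A point of $\Sigma$ is *regular* if it lies on exactly one $\Sigma_i$. The *jump functional* is

$$
J_i(v)=\beta_i\cdot\nabla v+c_i ,
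$$

and *smooth fit* means $J_i(v)=0$ on $\Sigma_i$.

**Example 3.2 (Switching, $m=0$).** If $\alpha=a_\pm$ on $\{\pm\rho>0\}$, then

$$
J(v)=\big[b(\cdot,a_+)\cdot\nabla v+L(\cdot,a_+)\big]-\big[b(\cdot,a_-)\cdot\nabla v+L(\cdot,a_-)\big].
$$

Smooth fit says that the greedy update is indifferent between the two actions on the old switching surface.

**Example 3.3 (Saturation, $m=1$).** Let $b=f+\sum_jG_ja_j$ and $L=-q-\sum_jR_ja_j^2$, with smooth data, $R_j>0$ and $|a_j|\le\bar a$. This is the control structure of the benchmarks of Kim et al. (2025). Let $\alpha_j$ be a smooth function $K_j$ clipped to $[-\bar a,\bar a]$. Each control contributes two terms, with

$$
\rho=\pm K_j-\bar a,\qquad \beta=\mp G_j,\qquad c=R_j(\bar a\pm K_j).
$$

The greedy update clips $K_j^{\rm new}=G_j\cdot\nabla v/(2R_j)$. On $\{K_j=\pm\bar a\}$,

$$
J(v)=2R_j\big(\bar a\mp K_j^{\rm new}\big).
$$

Smooth fit says that $K_j^{\rm new}$ equals the bound on the old saturation surface.

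## 4 Residual training without boundary data

We allow finitely many distinct *anchors* $x_j\in\Omega\setminus\Sigma$, possibly none, with targets $y_j$. The targets may be the exact values $v^\alpha(x_j)$. The loss is

$$
\mathcal L(u)=\|\mathcal T[u]\|_{L^2(\Omega)}^2+\sum_j|u(x_j)-y_j|^2 .
$$

We describe a training scheme by seminorms $|\cdot|_N:H^2(\Omega)\to[0,\infty]$, indexed by real $N\ge1$. If anchors are present, the seminorms are finite only on continuous functions. The next assumption says that the scheme resolves frequencies up to order $N$ and no further.

**Assumption 4.1 (Resolution).** For some $s>m+\frac52$, with $k=s-2>\theta$, the following hold.

(R1) If $\varphi\in L^2(\mathbb R^d)$ has Fourier support in $\{|\xi|\le N\}$, there is $u$ with

$$
\|u-\varphi\|_{C^2(\overline\Omega)}+N^{-k}\|u\|_{H^s(\Omega)}+|u|_N\le CN^{-k}\|\varphi\|_{H^s(\mathbb R^d)} .
$$

(R2) For concentric balls $U_0\Subset U_1\Subset\Omega$ and all $u$,

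$$
N^{-k}\|u\|_{H^s(U_0)}\le C_{U_0,U_1}\big(\|u\|_{H^2(U_1)}+|u|_N\big).
$$

**Definition 4.2 (Trained family).** Put $E_N(u)=\mathcal L(u)^{1/2}+|u|_N$. A family $(u_N)$ is *trained* if, for some constant $C_*$,

$$
E_N(u_N)\le C_*\big(\inf E_N+N^{-k}\big).
$$

In (S1), (S3) and (S4) below, $|u|_N=\|u\|_{\mathcal H}/W(N)$ on a space $\mathcal H$, and $|u|_N=\infty$ outside it. In (S2)–(S4), $s=4$ and $C_0$ is a sufficiently large constant.

**Proposition 4.3 (Four schemes).** Each of the following satisfies Assumption 4.1 and produces a trained family.

- **(S1) Sobolev kernels.** Here $\mathcal H=H^s(\Omega)$ with any equivalent Hilbert norm and $W=N^k$. We require $s>m+\frac52$, and $s>d/2$ if there are anchors. The surrogate $u_N$ is the gradient flow of $\mathcal L$ in $\mathcal H$ at time $W^2$, from any initial point in $\mathcal H$.
- **(S2) Polynomials.** The surrogate minimizes $\mathcal L$ over polynomials of degree at most $C_0N$. The seminorm is $0$ on these and $\infty$ elsewhere.
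- **(S3) The two-layer tanh tangent kernel** (Jacot, Gabriel and Hongler, 2018). This is the flow of (S1), with $W=e^{C_0N}$, in the space with reproducing kernel
$$\mathbb E\big[\tanh(\omega\cdot\bar x)\tanh(\omega\cdot\bar x')+\tau\,(\bar x\cdot\bar x')\tanh'(\omega\cdot\bar x)\tanh'(\omega\cdot\bar x')\big].$$
Here $\bar x=(x,1)$, $\tau\ge0$, and $\omega$ is uniform on a cube centered at $0$.
- **(S4) Deep tanh networks.** The space $\mathcal H$ consists of networks of fixed depth and arbitrary width. The incoming weights and bias of each hidden neuron have $\ell^1$ norm at most a fixed $M_0\ge1$. The norm $\|u\|_{\mathcal H}$ is the infimum of the $\ell^1$ norm of the output weights over representations of $u$. With $W=e^{C_0N}$, the surrogate minimizes $\mathcal L+W^{-2}\|\cdot\|_{\mathcal H}^2$ up to a fixed factor.

*Proof.* Assumption 4.1 is immediate for (S1), with $u=\varphi$. The other cases are verified in Appendix A. Definition 4.2 is immediate for (S2) and (S4).

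Along a gradient flow, convexity gives $\frac{d}{dt}\frac12\|u(t)-w\|_{\mathcal H}^2\le\mathcal L(w)-\mathcal L(u(t))$ for every $w\in\mathcal H$. Since $\mathcal L(u(t))$ decreases,

$$
t\mathcal L(u(t))+\tfrac12\|u(t)-w\|_{\mathcal H}^2\le t\mathcal L(w)+\tfrac12\|u(0)-w\|_{\mathcal H}^2 .
$$

Divide by $t=W^2\ge N^{2k}$, take square roots, and minimize over $w$. ∎

## 5 Interface analysis and the smooth-fit theorem

The proof compares two estimates. A nonzero jump costs order $N^{-\theta}$ in $E_N$, whereas the freedom at the boundary makes $\inf E_N=o(N^{-\theta})$. Assumptions 3.1 and 4.1 hold throughout.

### 5.1 The frequency tail of a solution

Let $P_N$ be the Fourier multiplier $\zeta(\xi/N)$. Here $0\le\zeta\le1$ is smooth, radial, supported in the unit ball, and equal to one for $|\xi|\le\frac12$. Put

$$
Q_N(f)=\|f-P_Nf\|_{H^2(\mathbb R^d)}+N^{-k}\|P_Nf\|_{H^s(\mathbb R^d)},\qquad
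\nu=\tfrac12\min\{1,k-\theta\}.
$$

**Lemma 5.1.** Let $v\in L^2(U)$ be a solution in an open set $U\subset B$, and let $\chi\in C_c^\infty(U)$. Put $M=1+\|v\|_{L^2(U)}$ and $A=\sum_i\|\chi J_i(v)\|_{L^2(\Sigma_i)}$. Then $\|\chi v\|_{H^{m+2}}+A\le C_\chi M$, and

$$
N^\theta Q_N(\chi v)\le C_1A+C_\chi N^{-\nu}M ,
$$

where $C_1$ is independent of $U$, $\chi$ and $v$.

*Proof.* The coefficients belong to $W^{m,\infty}_{\rm loc}$. Interior regularity therefore bounds $v$ in $H^{m+2}$ near $\operatorname{supp}\chi$ by $C_\chi M$, and the trace theorem bounds $A$. The equation gives

$$
f:=(1-\Delta_\sigma)(\chi v)=F_0+\sum_i(\rho_i)_+^mF_i,\qquad F_i=\chi J_i(v),
$$

where $F_0$ and the $F_i$ have $H^{m+1}$ norm at most $C_\chi M$.

Each derivative of $f$ of order $m$ has the form $g_0+\sum_i\mathbf 1_{\{\rho_i>0\}}g_i$. Here all the $g$'s have $H^1$ norm at most $C_\chi M$, and $|g_i|\le C|F_i|$ on $\Sigma_i$. For small $h$, translation by $h$ changes $\mathbf 1_{\{\rho_i>0\}}g_i$ in $L^2$ by at most

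$$
|h|\,\|\nabla g_i\|_{L^2}+\|g_i\|_{L^2(\operatorname{dist}(\cdot,\Sigma_i)\le|h|)}
\le C|h|^{1/2}\|g_i\|_{L^2(\Sigma_i)}+C|h|\,\|\nabla g_i\|_{L^2}.
$$

The last step follows by integrating along normals. Its constant depends only on the geometry of $\Sigma_i$ near $\overline B$.

For $|\xi|\ge r$, the average of $|e^{ih\cdot\xi}-1|^2$ over $|h|\le1/r$ is bounded below by a positive constant. Plancherel's theorem thus yields, for large $r$,

$$
\|\hat f\|_{L^2(|\xi|\ge r)}\le CAr^{-\theta}+C_\chi Mr^{-\theta-\nu}. \tag{1}
$$

Enlarging $C_\chi$ extends this to all $r\ge\frac12$. By ellipticity, $|\hat f|\asymp(1+|\xi|^2)|\widehat{\chi v}|$. Taking $r=N/2$ bounds the first term of $Q_N$. The second is at most

$$
CN^{-k}\Big(C_\chi M+\sum_{1\le2^j\le N}2^{jk}\big(A2^{-j\theta}+C_\chi M2^{-j(\theta+\nu)}\big)\Big),
$$

which has the required size because $k>\theta+\nu$. ∎

### 5.2 Cancelling the jump from outside the domain

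**Definition 5.2.** The jump is *removable* if, for every $\varepsilon>0$, there is a solution $v$ on a neighborhood of $\overline\Omega$ with $v(x_j)=y_j$ at all anchors and

$$
\sum_i\|J_i(v)\|_{L^2(\Sigma_i\cap\overline\Omega)}\le\varepsilon .
$$

**Proposition 5.3 (Removability).** Suppose that $d\ge2$ or that there are no anchors. The jump is removable in each of the following cases.

(i) No component of $\mathbb R^d\setminus\Sigma$ is contained in $\overline\Omega$, and $\beta_i\cdot\nabla\rho_i\neq0$ almost everywhere on each $\Sigma_i\cap\overline\Omega$.

(ii) There is a single interface, $O=\{\rho_1<0\}\Subset\Omega$ is connected and has connected complement, $O$ contains no anchor, and $\beta_1\cdot\nabla\rho_1\ne0$ on $\partial O$.

For example, if there are fewer controls than states, the saturation hyperplanes of a clipped linear feedback enclose no bounded region. Case (i) then holds for every $\Omega$, provided $G_j\cdot\nabla K_j\ne0$.

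*Proof.* Let $p=d+2$. By [GT, Theorem 9.15], $\mathcal A$ has a bounded Dirichlet inverse $\mathcal A^{-1}:L^p(B)\to W^{2,p}(B)\subset C^1(\overline B)$. For $\psi\in C_c^\infty(B\setminus\overline\Omega)$, the function $\mathcal A^{-1}(L_\alpha+\psi)$ is a solution near $\overline\Omega$. It suffices to show that

$$
\psi\longmapsto\Big((\beta_i\cdot\nabla\mathcal A^{-1}\psi)_i,\ (\mathcal A^{-1}\psi(x_j))_j\Big)
$$

has dense range in the product of the spaces $L^2(\Sigma_i\cap\overline\Omega)$ and the space of anchor values. Indeed, the finite-dimensional component is then onto, so small anchor errors can be corrected exactly by a small change.

Let $((g_i),(t_j))$ annihilate the range, and put

$$
\ell(\phi)=\sum_i\int_{\Sigma_i\cap\overline\Omega}g_i\,\beta_i\cdot\nabla\phi+\sum_jt_j\phi(x_j).
$$

The functional $\ell\circ\mathcal A^{-1}$ is represented by some $w\in L^{p'}(B)$. This $w$ vanishes on $B\setminus\overline\Omega$ and satisfies

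$$
\int_Bw\,\mathcal A\phi=\ell(\phi),\qquad\phi\in C_c^\infty(B). \tag{2}
$$

Away from $\Sigma$ and the anchors, $w$ solves the homogeneous adjoint equation, whose coefficients are smooth there. Removing the anchors disconnects no component of $B\setminus\Sigma$. By unique continuation (Aronszajn, 1957), $w$ vanishes on each such component that meets $B\setminus\overline\Omega$. In case (i), this gives $w=0$ almost everywhere.

In case (ii), it gives $w=0$ outside $O$. Testing (2) near the anchors gives $t_j=0$. For $\psi\in C_c^\infty(O)$, the oblique derivative problem

$$
\mathcal A\phi=\psi\ \text{ in }O,\qquad\beta_1\cdot\nabla\phi=0\ \text{ on }\partial O
$$

has a solution in $C^\infty(\overline O)$, because $\lambda>0$ [GT, §6.7]. Extend it to $C_c^\infty(B)$. Then (2) gives $\int_Ow\psi=0$, so again $w=0$.

In both cases $\ell=0$, and hence $t_j=0$. Now take $\phi=\rho_i\chi$, with $\chi$ supported away from the other interfaces. This gives $g_i\,\beta_i\cdot\nabla\rho_i=0$ almost everywhere, so $g_i=0$. ∎

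**Lemma 5.4.** If the jump is removable, then $\inf E_N=o(N^{-\theta})$. Consequently $E_N(u_N)=o(N^{-\theta})$ for every trained family.

*Proof.* Take $v$ from Definition 5.2. Choose $0\le\chi\le1$ equal to one near $\overline\Omega$, with support so close to $\overline\Omega$ that $A\le2\varepsilon$ in Lemma 5.1. Apply (R1) to $\varphi=P_N(\chi v)$. The resulting $u$ satisfies

$$
\|\mathcal T[u]\|_{L^2(\Omega)}+|u|_N\le C\|u-v\|_{H^2(\Omega)}+|u|_N\le CQ_N(\chi v).
$$

The function $v$ is smooth near each anchor. The kernel of $P_1$ is a Schwartz function with integral one and vanishing higher moments. Hence $\varphi(x_j)-y_j$ decays faster than any power of $N$. Also $|u(x_j)-\varphi(x_j)|\le CQ_N(\chi v)$ by (R1).

Lemma 5.1 now gives $\limsup N^\theta\inf E_N\le C\varepsilon$, with $C$ independent of $\varepsilon$. The last assertion follows because $k>\theta$. ∎

### 5.3 A small loss forces a small jump

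**Lemma 5.5.** Let $U_0\Subset U\Subset\Omega$ be concentric balls. If $E_N(u)\le N^{-\theta}$, then

$$
N^{\theta-k}\|u\|_{H^s(U_0)}+\|u\|_{H^{m+2}(U_0)}\le C\big(1+\|u\|_{L^2(U)}\big). \tag{3}
$$

If $U_0$ is small and centered at a regular point of $\Sigma_i$, then every $u\in H^s(U_0)$ satisfies

$$
\|J_i(u)\|_{L^2(\Sigma_i\cap U_0)}\le C\|\mathcal T[u]\|_{L^2(U_0)}^{1-\theta/k}\big(1+\|u\|_{H^s(U_0)}\big)^{\theta/k}. \tag{4}
$$

*Proof.* *Step 1 (regularity).* Put $M=1+\|u\|_{L^2(U)}$. Solve $\mathcal Aw=\mathcal T[u]$ in $U$ with zero Dirichlet data. Then $\|w\|_{H^2(U)}\le CN^{-\theta}$, and $v=u-w$ is a solution in $U$.

Choose a concentric ball $U_1$ with $U_0\Subset U_1\Subset U$, and $\chi\in C_c^\infty(U)$ equal to one on $U_1$. By Lemma 5.1, $\varphi=P_N(\chi v)$ satisfies

$$
\|u-\varphi\|_{H^2(U_1)}+N^{-k}\|\varphi\|_{H^s}\le CMN^{-\theta},\qquad\|\varphi\|_{H^{m+2}}\le CM .
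$$

Let $\tilde u$ be the approximation of $\varphi$ given by (R1). Then

$$
\|u-\tilde u\|_{H^2(U_1)}+|u-\tilde u|_N+N^{-k}\|\tilde u\|_{H^s(\Omega)}\le CMN^{-\theta}.
$$

Applying (R2) to $u-\tilde u$ bounds the first term of (3). Interpolation between $H^2$ and $H^s$ then gives $\|u-\varphi\|_{H^{m+2}(U_0)}\le CMN^{m-\theta}$, which bounds the second.

*Step 2 (traces).* Take $U_0$ so small that it meets no other interface and the sets $U_\pm=U_0\cap\{\pm\rho_i>0\}$ are Lipschitz. Define

$$
r_-=\mathcal T[u]+(\rho_i)_+^mJ_i(u),\qquad r_+=r_--\rho_i^mJ_i(u).
$$

Both are affine differential expressions in $u$ with smooth coefficients on $U_0$. Thus $\|r_\pm\|_{H^k(U_0)}\le C(1+\|u\|_{H^s(U_0)})$. Moreover, $r_\pm=\mathcal T[u]$ on $U_\pm$. With $\partial_{\mathbf n}$ the normal derivative toward $U_+$,

$$
\partial_{\mathbf n}^m(r_--r_+)=|\nabla\rho_i|^mJ_i(u)\quad\text{on }\Sigma_i\cap U_0 .
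$$

Hence (4) follows from the multiplicative trace inequality

$$
\|\partial_{\mathbf n}^mf\|_{L^2(\Sigma_i\cap U_0)}\le C\|f\|_{L^2(U_\pm)}^{1-\theta/k}\|f\|_{H^k(U_\pm)}^{\theta/k}.
$$

To see this inequality, extend $f$ by an operator bounded on both $L^2$ and $H^k$ (Stein, 1970, Chapter VI), and flatten $\Sigma_i$. Fourier inversion in the normal variable and Cauchy–Schwarz bound the trace by $C(r^\theta\|f\|_{L^2}+r^{\theta-k}\|f\|_{H^k})$ for every $r\ge1$. Then optimize in $r$. ∎

### 5.4 The main theorem

**Theorem 5.6 (Hidden smooth fit).** Suppose the jump is removable, and let $(u_N)$ be a trained family. Let $U\Subset\Omega$ be a ball centered at a regular point $x_0\in\Sigma_i$.

(a) There are a smaller concentric ball $U_0$ and numbers $\varepsilon_N\to0$ such that

$$
\|J_i(u_N)\|_{L^2(\Sigma_i\cap U_0)}\le\varepsilon_N\big(1+\|u_N\|_{L^2(U)}\big)^{\theta/k}.
$$

In particular, every weak $L^2(U)$ limit point of $(u_N)$ is a solution satisfying smooth fit on $\Sigma_i\cap U_0$. For scheme (S1), the left side tends to zero with no condition on $\|u_N\|_{L^2(U)}$.

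(b) If $\beta_i(x_0)\ne0$, then

$$
\liminf_{N\to\infty}\|\nabla u_N-\nabla v^\alpha\|_{L^\infty(U)}\ \ge\ \frac{|J_i(v^\alpha)(x_0)|}{|\beta_i(x_0)|}. \tag{5}
$$

(c) For scheme (S1) in case (ii) of Proposition 5.3, $u_N$ converges in $H^1(O)$ to the unique solution of

$$
\mathcal T[v]=0\ \text{ in }O,\qquad J_1(v)=0\ \text{ on }\partial O .
$$

*Proof.* (a) By Lemma 5.4, $e_N:=N^\theta E_N(u_N)\to0$. When (3) is inserted into (4), the powers of $N$ cancel. This gives the estimate with $\varepsilon_N=Ce_N^{1-\theta/k}$.

A sequence bounded in $L^2(U)$ is bounded in $H^2_{\rm loc}(U)$ by (3). Both the equation and the traces therefore pass to weak limits. For (S1), use $\|u_N\|_{H^s(\Omega)}\le CN^{k-\theta}e_N$ in place of (3).

(b) Pass to a sequence along which the norms in (5) converge to a finite number $\delta$. If none exists, there is nothing to prove. Testing $\mathcal T[u_N]\to0$ against a fixed bump function and using $\lambda>0$ bounds a weighted mean of $u_N$. Poincaré's inequality then bounds $u_N$ in $L^2(U)$.

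By (a), $J_i(u_N)\to0$ in $L^2(\Sigma_i\cap U_0)$. Since $J_i(v^\alpha)-J_i(u_N)=\beta_i\cdot\nabla(v^\alpha-u_N)$, we get $|J_i(v^\alpha)|\le|\beta_i|\delta$ almost everywhere on $\Sigma_i\cap U_0$. Continuity gives the same inequality at $x_0$.

(c) By (a) and a finite covering, $J_1(u_N)\to0$ in $L^2(\partial O)$. The oblique problem is regular elliptic, and its kernel is trivial by Hopf's lemma. It therefore obeys

$$
\|w\|_{H^1(O)}\le C\big(\|\mathcal Aw\|_{L^2(O)}+\|\beta_1\cdot\nabla w\|_{L^2(\partial O)}\big)
$$

(Lions and Magenes, 1972, Chapter 2, §7). Apply this to $w=u_N-v$. ∎

The right side of (5) does not depend on the training domain, the anchors or the scheme. In Example 3.3, its numerator is $2R_j$ times the entire correction that an exact Howard step would make to $K_j(x_0)$.

This is consistent with the interior gradient estimate of Kim et al. (2025). It shows that, unless the true value already satisfies smooth fit, their upper bound stays away from zero under prolonged training, however wide the buffer.

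The threshold $s=m+\frac52$ in (S1) cannot be lowered. For $2\le s<m+\frac52$, the $O(r^{-\theta})$ tail in (1) gives $v^\alpha\in H^s(\Omega)$, and the flow started at $v^\alpha$ stays there.

When no solution satisfies smooth fit exactly, the amplitude bound fails altogether.

**Example 5.7 (Divergence).** Let $\Omega=(-R,R)^2$, $\sigma=I$, $b=(a,0)$, $L=-q(x)$ and $\alpha=-\operatorname{sign}x_1$. Let $q\ge0$ be smooth, nonzero, and supported in a closed disc inside $\Omega\cap\{x_1>0\}$. Then every trained family satisfies

$$
\mathcal L(u_N)\to0,\qquad\|u_N\|_{L^2(\Omega)}\to\infty .
$$

Indeed, Proposition 5.3(i) applies, and Lemma 5.4 gives the first limit. By Theorem 5.6(a), a bounded subsequence would give a solution $v$ in $\Omega$ with $\partial_1v=0$ on $\{x_1=0\}$. Set $w=v(x_1,x_2)-v(-x_1,x_2)$ for $x_1>0$, and $w=0$ otherwise. The Cauchy data match, so $w\in H^2_{\rm loc}(\Omega)$ and

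$$
(\lambda-\tfrac12\Delta+\partial_1)w=-q .
$$

Outside the disc, $w$ is analytic and hence zero. Testing against $e^{\sqrt{2\lambda}x_2}$ gives $\int qe^{\sqrt{2\lambda}x_2}=0$, a contradiction.

### 5.5 The critical amplitude penalty

The vanishing weight penalty in (S4) does not prevent smooth fit. A penalty on function values does, if it vanishes slowly enough.

We use the attenuation lemma of Kim et al. (2025, Section 6). Let $B_\Omega=\|b_\alpha\|_{L^\infty(\Omega)}$, let $\kappa>0$ solve $\frac12\|\sigma\sigma^\top\|\kappa^2+B_\Omega\kappa=\lambda$, and put $\kappa_d=\kappa/\sqrt d$. If $\mathcal Aw=0$ in $\Omega$, then for every ball $U\Subset\Omega$ and $x\in U$,

$$
|w(x)|\le2d\,e^{-\kappa_d\operatorname{dist}(x,\partial U)}\sup_U|w| . \tag{6}
$$

**Proposition 5.8.** Suppose there are no anchors, and let $(u_N)$ be trained for $E_N(u)+\eta_N\|u\|_{L^2(\Omega)}$ in place of $E_N$.

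(a) If $N^\theta\eta_N\to0$ and the jump is removable, the conclusions of Theorem 5.6 persist.

(b) If $\eta_N\to0$ and $N^\theta\eta_N\to\infty$, then, whenever $\varrho=\operatorname{dist}(x,\partial\Omega)\ge3$ with $x\in\Omega$,

$$
\limsup_{N\to\infty}\|u_N-v^\alpha\|_{H^1(B_1(x))}\le Ce^{-\kappa_d\varrho}\|v^\alpha\|_{L^2(\Omega)} .
$$

The constant depends only on $d,\lambda,\sigma,B_\Omega$ and $C_*$.

*Proof.* (a) For fixed $\varepsilon$, the competitors in Lemma 5.4 are bounded in $L^2(\Omega)$. Hence $E_N(u_N)=o(N^{-\theta})$ still holds, and this is all that Theorem 5.6 uses.

(b) The same construction with $v=v^\alpha$ gives competitors of total cost $O(N^{-\theta})+\eta_N(\|v^\alpha\|_{L^2(\Omega)}+o(1))$. Therefore $\mathcal T[u_N]\to0$ and

$$
\limsup\|u_N\|_{L^2(\Omega)}\le C_*\|v^\alpha\|_{L^2(\Omega)}.
$$

The family is precompact in $H^1_{\rm loc}$ as $N\to\infty$. Each limit is $v^\alpha+w$, with $\mathcal Aw=0$ and $\|w\|_{L^2(\Omega)}\le(1+C_*)\|v^\alpha\|_{L^2(\Omega)}$. Local boundedness controls $w$ on $B_{\varrho-1/2}(x)$. Estimate (6) then controls it on $B_2(x)$, and the interior gradient estimate finishes the proof. ∎

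## 6 Policy iteration for the bounded-control regulator

### 6.1 The limit of training in one dimension

**Proposition 6.1.** Let $d=1$, with no anchors. Suppose $\Sigma$ consists of two points $z_1<z_2$ in $\Omega$, and the corresponding coefficients $\beta_i$ do not vanish there. There is exactly one solution $v^\sharp$ on $\mathbb R$ satisfying smooth fit at both points. Every trained family converges to $v^\sharp$ in $H^2(\Omega)$. If $m=1$, it also converges in $C^2_{\rm loc}(\Omega)$.

*Proof.* The homogeneous solutions $h$ form a two-dimensional space. By the maximum principle, $h\mapsto(h'(z_1),h'(z_2))$ is injective on it, and hence bijective. This gives $v^\sharp$ and shows that the jump is removable.

Write $u_N=v^\sharp+h_N+w_N$, where $\mathcal Ah_N=0$ and $w_N$ solves $\mathcal Aw_N=\mathcal T[u_N]$ with zero Cauchy data at $z_1$. Then $w_N\to0$ in $H^2(\Omega)$. Theorem 5.6(a) gives $\|h_N\|\le o(1)(1+\|h_N\|)$ in any norm on the homogeneous solutions, so $h_N\to0$. For $m=1$, (3) bounds $u_N$ in $H^3_{\rm loc}$, which embeds compactly in $C^2_{\rm loc}$. ∎

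### 6.2 A continuum of wrong limits

Consider the scalar regulator

$$
dX_t=(-\mu X_t+a_t)\,dt+\sigma\,dW_t,\qquad|a_t|\le1,\qquad L=-\tfrac12(qx^2+a^2),
$$

with $\mu\ge0$ and $q,\sigma>0$. Its HJB equation is

$$
\lambda v-\tfrac{\sigma^2}2v''+\mu xv'-H(v')+\tfrac q2x^2=0,\qquad H(p)=\max_{|a|\le1}\big(ap-\tfrac12a^2\big). \tag{7}
$$

The value function $V$ is a $C^2$ solution of (7) with quadratic growth (Fleming and Soner, 2006). It is even. It is also concave, because the dynamics are affine and the reward is jointly concave. The optimal feedback $\operatorname{clip}(V')$ saturates at $\pm z^*$, where

$$
z^*=\inf\{x>0:V'(x)\le-1\}\in(0,\infty].
$$

Let $\mathcal P_z$ be the set of odd continuous policies that equal $-1$ on $[z,\infty)$ and whose restriction to $[-z,z]$ is smooth with negative derivative. It contains the clipped linear feedback $\operatorname{clip}(-x/z)$.

For $\alpha\in\mathcal P_z$ and any training interval containing $[-z,z]$, Example 3.3 and Proposition 6.1 show that training converges to the solution with

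$$
(v^\sharp)'(\pm z)=\mp1 .
$$

This solution is even by uniqueness. The fully trained policy-iteration map is

$$
\mathcal S(\alpha)=\operatorname{clip}\big((v^\sharp)'\big).
$$

It is the same for all four schemes and all buffer widths.

**Theorem 6.2 (Frozen saturation points).** Let $0<z<z^*$.

(a) Equation (7) has exactly one solution $V_z$ with $V_z'(\pm z)=\mp1$. The policy $\alpha_z=\operatorname{clip}(V_z')$ belongs to $\mathcal P_z$ and is a fixed point of $\mathcal S$. It differs from the optimal feedback at every $0<|x|<z^*$. The error $V(0)-V_z(0)$ is positive and tends to infinity as $z\to0$.

(b) If $\alpha\in\mathcal P_z$ is sufficiently close to $\alpha_z$ in the supremum norm, then $\mathcal S(\alpha)\in\mathcal P_z$ and

$$
\|\mathcal S(\alpha)-\alpha_z\|_\infty\le C\|\alpha-\alpha_z\|_\infty^2 .
$$

(c) If

$$
\sigma^2>z\big(2+(\lambda+2\mu)z+qz^2\big), \tag{8}
$$

then $\mathcal S$ maps $\mathcal P_z$ into itself, and $\mathcal S^n(\alpha)\to\alpha_z$ uniformly for every $\alpha\in\mathcal P_z$.

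*Proof.* We repeatedly use the Neumann comparison principle: for any bounded drift, $\mathcal Ae\ge0$ on $[-z,z]$ and $\pm e'(\pm z)\ge0$ imply $e\ge0$. Since $H$ is Lipschitz, this gives uniqueness in (a). For the same reason, initial value problems for (7) are globally solvable.

*Step 1 (solutions below $V$).* Suppose $v$ solves (7) on $[x_1,\infty)$, where $x_1\ge0$. Suppose also that $e=V-v$ has $e(x_1)>0$ and $e'(x_1)\ge0$. Since $H$ is even,

$$
\tfrac{\sigma^2}2e''=\lambda e+\mu xe'+H(-V'+e')-H(-V').
$$

Here $-V'\ge0$, and $H$ increases on $[0,\infty)$. Thus $\frac{\sigma^2}{2}e''\ge\lambda e$ as long as $e>0$ and $e'\ge0$, and these inequalities persist. Concavity of $V$ gives

$$
v''\le-2\lambda e(x_1)/\sigma^2<0\quad\text{on }[x_1,\infty). \tag{9}
$$

*Step 2 (fixed points).* For $c>0$, solve (7) with $v(0)=V(0)-c$ and $v'(0)=0$. The solution is even. By Step 1, $v'<V'$ on $(0,\infty)$, and $v'$ crosses $-1$ once, transversally, at a point $z(c)<z^*$.

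The function $z(c)$ is continuous. It tends to $0$ as $c\to\infty$ by (9), and to $z^*$ as $c\to0$ by continuous dependence. Every $z\in(0,z^*)$ is therefore attained, and $c\to\infty$ as $z\to0$.

The resulting $V_z$ is smooth on $[-z,z]$, where $H(V_z')=\frac12(V_z')^2$. Hence $\alpha_z\in\mathcal P_z$. Since $V_z$ solves the evaluation equation of $\alpha_z$ with smooth fit, $\mathcal S(\alpha_z)=\alpha_z$. This proves (a).

*Step 3 (the saturated region).* Let $\alpha\in\mathcal P_z$ and $v=v^\sharp$. The even function $e=V-v$ satisfies $\mathcal Ae\ge0$ and $e'(z)=V'(z)+1>0$. Thus $e\ge0$ on $[-z,z]$, and then $e'(z)>0$ forces $e(z)>0$.

Continue the Cauchy data of $v$ at $z$ as a solution of (7) on $[z,\infty)$. By (9), its derivative decreases from $-1$. It therefore solves the evaluation equation with control $-1$, and so equals $v$. Hence $v''<0$ for $|x|\ge z$. It follows that $\mathcal S(\alpha)\in\mathcal P_z$ whenever $v''<0$ on $[-z,z]$.

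*Step 4 (local attraction).* On $[-z,z]$, the difference $e=V_z-v$ satisfies

$$
\mathcal Ae=\tfrac12(\alpha-\alpha_z)^2,\qquad e'(\pm z)=0 .
$$

Comparison and Gronwall's inequality give $\|e\|_{C^2[-z,z]}\le C\|\alpha-\alpha_z\|_\infty^2$. Since $V_z''<0$, Step 3 proves (b).

*Step 5 (global attraction).* Put $\phi=-x^2/(2z)-c_0$, where

$$
\lambda c_0=\frac{\sigma^2}{2z}-\frac{1+(\lambda+2\mu)z}2 .
$$

Then $\phi'(\pm z)=\mp1$. For every policy, on $[-z,z]$,

$$
\mathcal T[\phi]\ge-\lambda c_0-\frac{\lambda z}2+\frac{\sigma^2}{2z}-\mu z-\frac12=0 .
$$

Hence $v\le\phi\le-c_0$ there. Condition (8) says that $\lambda c_0>\frac12(1+qz^2)$. So $y=-v'$ satisfies, on $[0,z]$,

$$
\tfrac{\sigma^2}2y'=-\lambda v+(\mu x-\alpha)y-\tfrac12(\alpha^2+qx^2)>(\mu x-\alpha)y .
$$

Since $y(0)=0$ and $\mu x-\alpha\ge0$, we obtain $y\ge0$ and $y'>0$. By Step 3, $\mathcal S(\mathcal P_z)\subset\mathcal P_z$.

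Let $v_n$ be the successive evaluations. By greediness, $v_n$ is a subsolution of the next evaluation equation, with the same Neumann data. Thus $v_n\le v_{n+1}\le\phi$ on $[-z,z]$. On this interval $|v_n'|\le1$, and the equation bounds $v_n''$. The sequence therefore converges in $C^1$, and then in $C^2$ by the equation. Its limit solves (7) with the same Neumann data, so it is $V_z$. ∎

The behavior persists for finite training.

**Corollary 6.3.** Start policy iteration as in Theorem 6.2(b) or (c), using (S2), (S3) or (S4). Fix $n_0$ and $\varepsilon>0$. If each evaluation is trained to a sufficiently high resolution, the computed policies are uniformly within $\varepsilon$ of $\mathcal S^n(\alpha)$ on $\Omega$ for $n\le n_0$. The required resolution may depend on the current policy and the initial weights, so warm starts are allowed.

*Proof.* Call a policy $\delta$-close to $\mathcal S^n(\alpha)$ if two conditions hold on $\overline\Omega$. The policies differ by at most $\delta$, and the former clips a smooth function that takes each value $\pm1$ once, transversally, within $\delta$ of $\mp z$.

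Proposition 6.1 applies to such a policy, after extending it without further interfaces. Its limit $v^\sharp$ depends continuously in $C^2(\overline\Omega)$ on the policy and the two interface points. We showed that $v_n''<0$ everywhere. Hence, given $\delta'$, the next computed policy is $\delta'$-close to $\mathcal S^{n+1}(\alpha)$ once $\delta$ is small and $N$ is large. Choose the tolerances backward from $n_0$. ∎

**Remark 6.4 (Starting from the zero policy).** Scheme (S2) evaluates $\alpha\equiv0$ exactly, because $\mathcal A$ is then bijective on the polynomials of each bounded degree. The first update is $\operatorname{clip}(-x/z)$ with $z=(\lambda+2\mu)/q$.

This $z$ is always below $z^*$. Indeed, differentiating (7) shows that $D=x/z+V'$ satisfies

$$
(\lambda+\mu)D+\mu xD'-\tfrac{\sigma^2}2D''=H'(V')V''\ge0\quad\text{on }(0,\infty).
$$

The source is not identically zero, $D(0)=0$, and $D$ grows at most linearly. The maximum principle gives $D(z)>0$, that is, $V'(z)>-1$.

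For example, $\lambda=\mu=\sigma=1$ and $q=12$ give $z=\frac14$, and (8) holds. The fully trained iteration keeps its saturation points at $\pm\frac14$ forever. It converges quadratically to a suboptimal policy, whose surrogate value has zero HJB residual.

## 7 Discussion and Conclusion

When the policy switches or saturates and the jump is removable, boundary-free training replaces the omitted boundary condition by smooth fit on the policy's own interface. A wider buffer, a vanishing weight penalty and, for $d\ge2$, finitely many anchors all leave this limit in place. An amplitude penalty that dominates the residual scale $N^{-\theta}$ removes it.

The results are asymptotic, and we do not estimate when the effect begins. Along the gradient flows, $\|u(t)\|_{\mathcal H}=O(\sqrt t)$, so strong attenuation can postpone it for a very long time. The success of buffers and anchors at finite budgets is therefore not contradicted. Kim et al. (2025) report that their unanchored pendulum iteration peaks at the first update and degrades more at larger training budgets. We have not tested whether the present mechanism causes that behavior.

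Our schemes do not cover fixed collocation samples or Adam on a network of fixed width. Removability can also fail, for instance with three or more interface points in one dimension, and we do not identify the selected solution in that case.

## Appendix A Verification of the resolution assumption

Here $s=4$ and $k=2$. Let $\overline\Omega\subset\{|x|\le R\}$.

**Polynomials.** Let $\varphi$ have Fourier support in $\{|\xi|\le N\}$. Let $p=\sum_\gamma p_\gamma x^\gamma$ be its Taylor polynomial at $0$ of degree $n=\lceil A_0N\rceil$. Fourier inversion bounds each derivative of $\varphi-p$ of order at most four, on $\overline\Omega$, by $CN^{4+d/2}\|\varphi\|_{L^2}(RN)^j/j!$ for some $j\ge n-3$. For a large constant $A_0$, this gives

$$
\|\varphi-p\|_{C^4(\overline\Omega)}\le Ce^{-N}\|\varphi\|_{L^2},\qquad
\sum_\gamma|p_\gamma|\le CN^{d/2}e^{dN}\|\varphi\|_{L^2}. \tag{10}
$$

This proves (R1) for (S2).

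For a polynomial of degree $n$ in one variable, the Legendre expansion gives

$$
\int_{-1}^1(1-t^2)|p'|^2\le n(n+1)\int_{-1}^1|p|^2 .
$$

Apply this twice to second derivatives. For a cube $Q$ and its concentric double $2Q$, we obtain

$$
\|p\|_{H^4(Q)}\le C_Qn^2\|p\|_{H^2(2Q)} . \tag{11}
$$

A finite covering proves (R2).

**Networks: condition (R2).** On the strip $|\operatorname{Im}t|\le\pi/4$ we have $|\tanh t|\le1$ and $|\tanh't|\le2$. In particular, $|\operatorname{Im}\tanh t|\le2|\operatorname{Im}t|$. It follows that every $u\in\mathcal H$ extends holomorphically to a fixed complex neighborhood of $\overline\Omega$, where it is bounded by $C\|u\|_{\mathcal H}$. In (S3) this follows from the feature representation and Cauchy–Schwarz. In (S4) it follows by induction over the layers.

On a small cube $2Q$, the Taylor polynomial of degree $n$ therefore approximates $u$ in $C^4$ within $C2^{-n}\|u\|_{\mathcal H}$. Take $n=\lceil2C_0N\rceil$ and apply (11).

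**Networks: condition (R1).** We extract monomials from the Taylor series of the activation, following an idea of Mhaskar (1996). Let $g=\tanh$ in (S3). In (S4), let $g$ be the iterate of $\tanh$ whose order is the number of hidden layers. Write $g(t)=\sum_lg_lt^l$.

The function $-ig(it)$ is the corresponding iterate of $\tan$. The coefficients of $\tan$ are nonnegative, and the linear one equals $1$. Hence $|g_l|$ dominates the $l$-th coefficient of $\tan$. For odd $l$ this gives

$$
|g_l|\ge2(2/\pi)^{l+1}\ge2^{-l}.
$$

Let $n=\lceil A_0N\rceil$ and $|\gamma|\le n$. Append $0$ or $1$ to $\gamma$ to obtain a multi-index $\bar\gamma$ of odd length $l\le2n$. Consider the polynomials of degree at most $3n$ in $\omega\in I=[-1,1]^{d+1}$. On this space, taking the coefficient of $\omega^{\bar\gamma}$ is a functional of $L^2(I)$ norm at most $C^n$, since Legendre polynomials have exponentially bounded coefficients. Let the polynomial $\psi_\gamma$ represent this functional. For small $\delta>0$, define

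$$
u_\gamma(x)=\frac{\bar\gamma!}{l!\,g_l\,\delta^l}\int_I\psi_\gamma(\omega)\,g(\delta\,\omega\cdot\bar x)\,d\omega .
$$

Replacing $g$ by its Taylor polynomial of degree $3n$ gives exactly $x^\gamma$. For complex $|x|\le R+1$, the Taylor remainder of $g(\delta\,\omega\cdot\bar x)$ is at most $(C\delta)^{3n}$. Cauchy's estimates therefore give

$$
\|u_\gamma-x^\gamma\|_{C^4(\overline\Omega)}\le(C'\delta)^n,
$$

with $C'$ independent of $\delta$. Fix $\delta$ so small that $C'\delta\le e^{-(d+2)}$ and all weights in $\delta I$ are admissible.

In (S3), the integral representation gives $\|u_\gamma\|_{\mathcal H}\le C_\delta^n$. In (S4), sufficiently fine Riemann sums are finite networks satisfying the same two bounds up to a factor of two.

By (10), the function $u=\sum_\gamma p_\gamma u_\gamma$ satisfies, for sufficiently large $C_0\ge2$,

$$
\|u-\varphi\|_{C^4(\overline\Omega)}+e^{-C_0N}\|u\|_{\mathcal H}\le Ce^{-N}\|\varphi\|_{L^2}.
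$$

This implies (R1). ∎
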